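# The Scaling Law of Tree Search Guidance with Gaussian Values: A Cube-Root Threshold and the Optimal Split of Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search guidance (TreeG) keeps $A$ active paths, branches each into $K$ candidates at each of $T$ steps, and selects candidates by the objective value of a sampled clean destination. Its inference-time scaling law has been observed empirically. We derive this law, with sharp constants, when the objective's conditional mean has Gaussian increments of equal variance. This setting is exact for Gaussian data with a linear statistic. It is also the high-dimensional limit of masked flows with i.i.d. tokens and an additive statistic.

Let $T\to\infty$ with $AK$ at most polynomial in $T$, and let $\iota\asymp\sqrt{\log K}$ be the expected average of the top $A$ among $AK$ standard normal variables. Measured in standard deviations, selection by ranking gains
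$$(2+o(1))\,\iota\,\frac{AK-1}{K-1}\ \ \text{ if } A\le T^{1/3-\epsilon},\qquad \Big(\frac65+o(1)\Big)\Big(6\iota\,T\log\frac{A}{T^{1/3}}\Big)^{1/3}\ \ \text{ if } A\ge T^{1/3+\epsilon}.$$
Under a budget $AK\le T^p$, binary branching is therefore optimal for $p<1/3$, while for $p>1/3$ the optimum has $A=K^2T^{1/3+o(1)}$. A parallel law for resampling proves the predicted $(\log N)^{1/3}$ speed of adaptation for a Wright–Fisher model whose population size is polynomial in the inverse mutation effect.

## 1 Introduction

Guo, Yang, Yuan and Wang (2025) introduced TreeG to guide diffusion and flow models toward objectives that have no gradient. Their experiments show that the objective keeps improving with inference-time computation. They also show that, at fixed cost, it is best to have neither the active set size $A$ nor the branch-out size $K$ too small. Their theorems cover one step with $A=1$ and selection by resampling, so neither observation is explained.

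We analyze the whole run of their destination search. The setting includes the Gaussian model in which they prove their continuous guarantees.

**The active set has a critical size $T^{1/3}$.** One sampled destination is a poor estimate of a candidate's value, because its noise is about $\sqrt T$ times the change made by one step. The active set compensates by letting competing lineages be compared many times before one is lost. Below $T^{1/3}$, the gain is linear in $A$. Above it, the active set moves as a traveling wave, and the gain grows like $\log^{1/3}(A/T^{1/3})$.

**Sharp constants determine the best configuration.** Above the threshold, both $A$ and $K$ enter through logarithms. All splits in which $K$ and $A/T^{1/3}$ are powers of $T$ then agree up to constant factors. Only the leading constant can distinguish them.

**Contributions.** For Gaussian values and polynomial budgets:

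- We find the asymptotic gain of ranking on both sides of the threshold, and of resampling above it (Sec. 4).
- We show that the logarithmic profile of a wide active set has only one possible speed (Sec. 5). The argument applies at fixed population size and does not use a monotone coupling.
- We derive the compute-optimal configuration, including an interior optimum between $A$ and $K$ (Sec. 6).

## 2 Related Work

**Guidance and Inference-Time Scaling.** SCG (Huang et al., 2024) and SVDD (Li et al., 2024) follow a single path. Golowich et al. (2026) and Zhu and Lu (2026) analyze sequential Monte Carlo, whose incremental weights target a fixed tilted distribution. TreeG does not divide by the parent's value, so its selection pressure accumulates and those results do not apply. Dalal et al. (2026) analyze one noisy beam selection step.

**Branching Walks with Selection.** Ranking by exact values gives the model of Brunet and Derrida (1997), whose speed correction was proved by Bérard and Gouéré (2010). Noisy selection is studied by Cortines and Mallein (2017), Schertzer and Wences (2023), and Desmarais, Schertzer and Talyigás (2025). In those models the noise is comparable to one displacement. Here it is polynomially larger, and selection acts over about $T^{1/3}$ steps.

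**Population Genetics.** Both regimes have precedents as predictions. The linear regime is the response to artificial selection derived by Robertson (1960) and Hill (1982). For a large population with many small mutations, the speed $(24D^2\log(ND^{1/3}))^{1/3}$ was predicted by nonrigorous methods (Tsimring, Levine and Kessler, 1996; Cohen, Kessler and Levine, 2005; Neher and Hallatschek, 2013). The idea of a cutoff at the leading edge comes from that literature.

The closest rigorous work is that of Roberts and Schweinsberg (2021), who obtain the wave shape for a branching Brownian motion without a fixed population size. Durrett and Mayberry (2011) and Schweinsberg (2017) treat fixed-size populations with rare beneficial mutations. Our limit profile is related to Hamilton–Jacobi equations with a survival threshold (Mirrahimi et al., 2012). We know of no earlier proof of the cube-root speed for a population of fixed size.

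## 3 Preliminaries

**Notations.** Bold symbols are model states. We write $B=AK$, $L=\log T$ and $\log_+=\max(\log,0)$. The notation $\tilde O$ hides powers of $L$. An event is *negligible* if its probability is smaller than every power of $1/T$. The constant $C$ may change between occurrences.

### 3.1 Destination Search

Time runs from noise at $t=0$ to data at $t=1$, in steps $\Delta t=1/T$. For each active state $\boldsymbol x_t$, TreeG-SD draws $K$ independent pairs consisting of a destination $\hat{\boldsymbol x}_1$ and a next state. We assume that each pair has the exact law of $(\boldsymbol x_1,\boldsymbol x_{t+\Delta t})$ given $\boldsymbol x_t$.

*Ranking* keeps the $A$ candidates with the largest objective $f(\hat{\boldsymbol x}_1)$. *Resampling* makes $A$ independent draws with weights $e^{f(\hat{\boldsymbol x}_1)}$. The output is the best active sample at $t=1$.

### 3.2 Objective

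Let $\chi$ be a statistic with mean $0$ and variance $1$ under the data distribution. For ranking, $f$ is any strictly increasing function of $\chi$, possibly discontinuous. For resampling, $f=\beta\chi$ with $\beta>0$ fixed. The **gain** $\mathcal G$ is the expected value of $\chi$ at the output.

Put $v_t=\mathbb E[\chi(\boldsymbol x_1)\mid\boldsymbol x_t]$. The model has **Gaussian values** if $v_0=0$ and, given $\boldsymbol x_t$,
$$\big(v_{t+\Delta t}-v_t,\ \chi(\boldsymbol x_1)-v_{t+\Delta t}\big)\sim\mathcal N(0,\Delta t)\otimes\mathcal N(0,1-t-\Delta t).\tag{1}$$

**Proposition 1** (proof in App. B.1).

**(a, Continuous)** Condition (1) holds for data $\mathcal N(\boldsymbol\mu,\boldsymbol I)$, a linear statistic, and the schedule $\bar\alpha_t=t$.

**(b, Discrete)** Fix $A,K,T$. Suppose that, along a sequence of models with $v_0=0$, the conditional laws in (1) converge weakly in probability to the stated Gaussians. Then the gains converge to the gain under (1). This applies, as $d\to\infty$, to masked flows on $d$ i.i.d. tokens with $\chi=d^{-1/2}\sum_i\psi(x^{(i)})$.

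Under (1), the values $\sqrt T\,v_t$ form the following particle system, which we study from now on. Start with $x_i(0)=0$ for $i\le A$. At step $n$, every particle has $K$ children, and child $j$ has
$$\text{position }\ y_j=x_{\mathrm{parent}(j)}(n-1)+\xi_j,\qquad\text{score }\ y_j+\sigma_n\zeta_j,\qquad\sigma_n=\sqrt{T-n}.$$
All $\xi_j,\zeta_j$ are independent standard normals. Ranking keeps the top $A$ scores, and resampling uses weights $\exp(\beta\cdot\text{score}/\sqrt T)$. The gain is $\mathcal G=T^{-1/2}\,\mathbb E\max_ix_i(T)$.

Let $\iota=\iota_{A,K}$ be the expected average of the top $A$ among $B$ standard normals. Partitioning the normals into groups of $K$ gives the lower bound below, and Jensen's inequality gives the upper bound:
$$\mathbb E\max_{j\le K}\zeta_j\le\iota\le\sqrt{2\log K}.\tag{2}$$

## 4 The Inference-Time Scaling Law

Throughout, $T\to\infty$, $AK\le T^p$ for a fixed $p$, and $\log A/\log T\to a$. Put $\kappa=a-1/3$ and $\kappa_+=\max(\kappa,0)$.

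### 4.1 Wide Active Sets

**Theorem 1** (proof in App. B.2). Assume Gaussian values.

**(a, Ranking)** For $K\ge2$,
$$\mathcal G=\Big(\tfrac65(6\kappa_+)^{1/3}+o(1)\Big)(\iota\,T\log T)^{1/3}.$$

**(b, Resampling)** For $K\ge1$ and $a>0$,
$$\mathcal G=\big((6\kappa_+)^{1/3}+o(1)\big)(\beta\,T\log T)^{1/3}.$$
Part (b) also holds with exact values, that is, with $\sigma_n=0$.

Take $K=1$, $\beta=1$ and exact values in (b). This is the Wright–Fisher model with $N=A$ individuals and Gaussian mutations of log-fitness with variance $2D=1/T$. For $a>1/3$, the expected rate of adaptation over $T$ generations is
$$(1+o(1))\big(24D^2\log(ND^{1/3})\big)^{1/3}.$$
This is the prediction recalled in Sec. 2.

### 4.2 Narrow Active Sets

**Theorem 2** (proof in App. B.3). Assume Gaussian values, ranking, $K\ge2$ and $a<1/3$. Then
$$\mathcal G=(2+o(1))\,\iota\,\frac{AK-1}{K-1}.$$

## 5 The Active Set as a Traveling Wave

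### 5.1 Natural Scales

Let $T_0=T-\lceil T^{2/5}\rceil$. For $n\le T_0$, define the selection strength
$$s_n=\frac{B}{B-1}\frac{\iota}{\sigma_n}\ \ \text{(ranking)},\qquad s_n=\frac\beta{\sqrt T}\ \ \text{(resampling)}.$$
The units of time and space are $\tau_n=s_n^{-2/3}L^{1/3}$ and $w_n=s_n^{-1/3}L^{2/3}$. Dropping the index, they satisfy
$$sw\tau=w^2/\tau=L,\qquad w/\tau=(sL)^{1/3},\qquad \tau\ge T^{1/8}.$$

**Lemma 1** (proof in App. B.4). There are a constant $R$ and an event $\mathcal E$ of probability $1-O(T^{-10})$ on which the following hold up to step $T_0$. The active set at step $n$ has diameter at most $Rw_n$, and no lineage moves more than $Rw_n$ during the next $\tau_n$ steps.

### 5.2 The Limit Profile

Fix $\eta>0$ and steps $n_T\in[\eta T,(1-\eta)T]$. Measure time from $n_T$ in units $\tau=\tau_{n_T}=T^{1/3+o(1)}$. Measure position from the mean $\bar x(n_T)$ in units $w=w_{n_T}$. Let $m_T(t)$ be the rescaled mean and $M_T(t)=\int_0^tm_T$. A set of $\tau T^\ell$ particles is said to have *level* $\ell$.

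For a locally Lipschitz function $M$, a **ray with label $c$** is a path $\gamma$ together with a level $\ell$ such that
$$\dot\gamma(r)=c-r,\qquad\dot\ell(r)=\gamma(r)-M'(r)-\tfrac12(c-r)^2.$$
Any two points at different times are joined by exactly one such path. Define
$$V_c(r,x,\ell)=\ell+(c-r)x+M(r)+\tfrac16(c-r)^3.$$
Differentiating along a ray with label $c'$ gives
$$\tfrac{d}{dr}V_c=-\tfrac12(c-c')^2.\tag{3}$$

A **$\kappa$-profile** is a pair $(h,M)$, where $h:\mathbb R^2\to[-1/3,\kappa]\cup\{-\infty\}$ is upper semicontinuous, with the four properties below. We call $(t,x)$ *occupied* if $h(t,x)>-\infty$.

- **(P1, Size)** For every $t$, $\max_xh(t,x)=\kappa$. If $(t,x)$ is occupied, then $|x-M'(r)|\le C$ for almost every $r\in[t-1,t+1]$.
- **(P2, Ancestry)** If $(t,y)$ is occupied and $u>0$, some ray starts at an occupied point $(t-u,x)$ with level $h(t-u,x)$ and reaches $(t,y)$ with level at least $h(t,y)$. For $u\le1$, it can be chosen with $|x-y|\le C\sqrt u$.
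- **(P3, Growth)** If a ray has $\ell(t)\le h(t,\gamma(t))$ and $\ell>0$ on $[t,t']$, then $h(r,\gamma(r))\ge\ell(r)$ on $[t,t']$.
- **(P4, Survival)** If $(t,x)$ is occupied and $0<u<1$, some $x'$ with $|x'-x|\le C\sqrt u$ satisfies
$$h(t,x')_+\ge ux-M(t)+M(t-u)-Cu^{3/2}.$$

**Lemma 2** (proof in App. B.5). There are events $\Omega_T\subset\mathcal E$ with probability tending to one that have the following property. For any outcomes chosen in $\Omega_T$, every subsequence has a further subsequence along which $M_T\to M$ locally uniformly, where $(h,M)$ is a $\kappa$-profile for some $h$. The constant $C$ of the profile does not depend on these choices.

### 5.3 Rigidity

**Lemma 3** (proof in App. B.6). Let $(h,M)$ be a $\kappa$-profile. If $\kappa>0$, then $M''\equiv(6\kappa)^{1/3}$. If $\kappa\le0$, then $M(W+1)-M(W)-M(1)+M(0)\le C\sqrt W$ for all $W\ge1$.

For $\kappa>0$, the mean thus advances at $(6\kappa s_nL)^{1/3}$ per step. Summing this speed gives Theorem 1.

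## 6 Configuration Analysis

**Corollary 1** (proof in App. B.7). Assume Gaussian values and ranking with $K\ge2$.

**(a, Small Budget)** If $0<p<1/3$, the best choice subject to $AK\le T^p$ has $K=2$ for all large $T$.

**(b, Large Budget)** If $p>1/3$, the best choice subject to $AK\le T^p$ has
$$K=T^{(p-1/3)/3+o(1)},\qquad A=K^2\,T^{1/3+o(1)}.$$

**(c, Total Budget)** The largest gain subject to $AKT\le Q$ is $Q^{1/4+o(1)}$ as $Q\to\infty$.

**Trade-off between $A$ and $K$.** The first factor $T^{1/3}$ of the budget should go to the active set. Of the remainder, on a logarithmic scale, two thirds should go to $A$ and one third to $K$. The optimum is interior, as in the experiments of Guo et al. (2025, Sec. 6.4). For comparison with (c), the best of $Q$ independent samples gains only $(1+o(1))\sqrt{2\log Q}$.

**Ranking versus Resampling.** Above the threshold, ranking gains as much as the resampling formula gives at $\beta=(6/5)^3\iota$. The gain of resampling does not depend on $K$ to first order. So ranking wins at every fixed $\beta$ once $K$ is large. Also, the tilted distribution has mean value $\beta$, whereas wide resampling has unbounded gain. In this regime TreeG optimizes the objective and does not sample the conditional distribution.

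## 7 Conclusion

For Gaussian values and polynomial budgets, destination search has an explicit scaling law with a threshold at $A=T^{1/3}$. The law determines how compute should be divided between active paths and branching. Its proof also establishes the cube-root speed of adaptation for a population of fixed size.

## A Limitations

The theorems require (1). They do not cover objectives that saturate or whose local variance changes along the search. In the discrete case, the dimension tends to infinity before $T$. At the critical exponent $a=1/3$, we prove only the upper bound contained in Theorem 1. The results are asymptotic, with no rate of convergence. The gain measures the objective and does not measure sample quality.

## B Omitted Proofs

The auxiliary Lemmas 4 and 5 in App. B.8 rely on no other result of this paper and may be read first.

### B.1 Proof of Proposition 1

**(a)** All variables are jointly Gaussian, and $v_t$ is a martingale with variance $\bar\alpha_t=t$ and $v_1=\chi$. Its increments are uncorrelated with the past states, hence independent of them.

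**(b)** Grow the complete $K$-ary forest of depth $T$, without selection. Each path is an unguided trajectory, and children are conditionally independent given their parents. Remove one generation at a time from the joint characteristic function. This shows that the pairs in (1), over all edges, converge jointly to independent Gaussians.

The output value is an almost everywhere continuous function of this finite array and of the uniform variables used for resampling. It is dominated by a sum of finitely many variables with bounded second moments. Hence its expectation converges.

For the masked flow, the pair in (1) is $d^{-1/2}$ times a sum of i.i.d. vectors over the masked coordinates. Each vector is $(\psi(\text{token}),0)$ with probability $\Delta t/(1-t)$, and $(0,\psi(\text{token}))$ otherwise. The masked fraction tends to $1-t$, so the central limit theorem applies. ∎

### B.2 Proof of Theorem 1

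All positions are bounded in absolute value by $\sum_n\max_j|\xi_j(n)|$, so the complement of $\mathcal E$ contributes $o(1)$ to their expectations. Lemma 1 gives, for $n\le n'\le T_0$,
$$\mathbb E|\bar x(n')-\bar x(n)|\le C\sum_{i=n}^{n'}(s_iL)^{1/3}+Cw_n,\qquad\mathbb E\big|\max_ix_i(T)-\bar x(T_0)\big|=\tilde O(T^{2/5}).\tag{4}$$

Suppose $\kappa>0$ and fix $W\ge1$. On $\mathcal E$, we have $|m_T(t)-(M_T(t+1)-M_T(t))|\le C$. Lemmas 2 and 3 then imply
$$|m_T(W)-m_T(0)-(6\kappa)^{1/3}W|\le C$$
on $\Omega_T$ for all large $T$, with $C$ independent of $W$. Indeed, a sequence of violating outcomes would have a subsequential limit contradicting Lemma 3. The increment is $O(W)$ on $\mathcal E$, so the same estimate holds in expectation. Since $n_T$ was arbitrary, it holds uniformly on $[\eta T,(1-\eta)T]$.

Cut that interval into pieces of $\lfloor W\tau_n\rfloor$ steps. Its total expected increment is
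$$\big((6\kappa)^{1/3}+O(1/W)+o(1)\big)\sum_{\eta T\le n\le(1-\eta)T}(s_nL)^{1/3}.$$
By (4), the other steps contribute a fraction $O(\eta^{5/6})+o(1)$ of $\sum_{n\le T_0}(s_nL)^{1/3}$. Let $W\to\infty$ and $\eta\to0$.

For resampling, the full sum divided by $\sqrt T$ is asymptotic to $(\beta TL)^{1/3}$. For ranking, it is asymptotic to
$$(\iota TL)^{1/3}\int_0^1(1-t)^{-1/6}dt=\tfrac65(\iota TL)^{1/3}.$$

If $\kappa\le0$, the same argument bounds each rescaled increment above by $C\sqrt W$, which gives the upper bound. For the lower bound, swapping two noises $\zeta_j,\zeta_l$ shows that the higher of two candidates has at least as many expected selected copies. Hence $\mathbb E\bar x(n)$ is nondecreasing and $\mathcal G\ge0$. ∎

### B.3 Proof of Theorem 2

Choose $\epsilon>0$ with $A\le T^{1/3-\epsilon}$, and put $T_1=T-\lceil\max(A^3T^\epsilon,T^{2/5})\rceil$. For $n\le T_1$, any term $\tilde O(1/\tau_n)$ is $o(1/A)$.

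Let $D_n=\frac1{2B^2}\sum_{j,l}(y_j-y_l)^2$ be the variance of the candidates at step $n$. Put $q=(B-K)/(B-1)$, so that $1/(2A)\le1-q\le1/A$. By (F4), selection multiplies the expected variance by $q+o(1/A)$. Branching then adds $1-1/B$. By Lemma 1, the event on which (F4) is unavailable contributes $o(1)$. Thus
$$\mathbb ED_{n+1}=(q+o(1/A))\,\mathbb ED_n+1-1/B+o(1).$$
Set $D_*=(B-1)^2/(B(K-1))$. The recursion gives $\mathbb ED_n\le(1+o(1))D_*$, with asymptotic equality for $AL\le n\le T_1$.

Branching does not change the expected mean. So (F4) also gives
$$\mathbb E[\bar x(n)-\bar x(n-1)]=s_n\mathbb ED_n+\tilde O(\tau_n^{-2})\sqrt{\mathbb ED_n}+O(T^{-3}).$$
Both error terms are $o(s_nD_*)$, because $\tau^{-2}\le s^{4/3}$ and $D_*\ge1/2$. Now $s_nD_*=\iota\frac{B-1}{K-1}(T-n)^{-1/2}$. Summing yields
$$\mathbb E\bar x(T_1)=(2+o(1))\,\iota\,\frac{B-1}{K-1}\sqrt T.$$
By (4), the remaining steps contribute $\tilde O((T-T_1)^{5/6}+T^{2/5})=o(A\sqrt T)$. ∎

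### B.4 Proof of Lemma 1

We use the notation of App. B.8. Fix $n\le T_0$. We bound the probability that the first non-tight step $\nu$ equals $n$.

Take $k=\lfloor RL\rfloor$ and look back $kH\le\tau$ steps, or to step zero if $n\le kH$. By (11), outside an event of probability $2AT^{2R-R^2/128}$, no lineage moves more than $Rw/8$ in that period. This rules out $\nu=n$ when $n\le kH$.

Otherwise, $\nu=n$ requires two ancestors more than $3Rw/4$ apart whose families both survive. These families stay at least $Rw/2$ apart. By (F1), their accumulated growth rates satisfy
$$G^{\rm upper}-G^{\rm lower}\ge(1-o(1))\,kH\cdot sRw/2\ge k/5.$$

Lemma 5 with $\eta=1/20$ gives $G^{\rm upper}\le pL+k/20+2$, except with probability $e^{-\epsilon_1k}$ for each ancestor. For a single ancestor, $Ne^{-G}$ is a martingale started at one. So survival with $G^{\rm lower}<-k/20$ has probability at most $e^{-k/20}$.

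The three inequalities are incompatible for large $R$. Since $\epsilon_1$ does not depend on $R$, a union bound over ancestors and steps gives $\mathbb P(\nu\le T_0)\le T^{-10}$ for large $R$. The bound on lineages follows from (11). ∎

### B.5 Proof of Lemma 2

Take as grid times the multiples of the block length $H$ of App. B.8. Partition the original position axis into deterministic bins of width $w/L^2$. A *cell* is a bin at a grid time. On $\mathcal E$, a bounded rescaled time range contains $\tilde O(1)$ nonempty cells. The estimates below are invariant under translation. We prove them conditionally on the history up to the starting cell.

Define rays and $V_c$ using $M_T$. For the family descending from a cell and a bounded label $c$, put
$$Y_r=\sum_{i\in\text{family at time }r}T^{\,V_c(r,x_i,0)},$$
where the positions are rescaled. Apply (F1) with $\theta=L(c-r-1/\tau)/w$. Because $sw\tau=w^2/\tau=L$, the increment of $M_T$ cancels $s\bar x$, and the increment of the cubic term cancels $\theta^2/2$ up to $O(L/\tau^2)$. Hence, over bounded times and stopped at $\nu$, the process $Y$ is a martingale times a predictable factor $1+o(1)$.

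For fixed parameters, each of the following estimates fails on $\mathcal E$ with polynomially small probability.

**(E1)** *Fix $\eta>0$. The part of the family in a cell at least $\eta$ later has level at most $\eta$ above the ray that joins the two cells and starts at the first cell's level.*

Apply Markov's inequality to $Y$, using the label of that ray.

**(E2)** *Given $\ell_0>0$ and a bounded range of labels, there is $u_0>0$ such that $Y_{t+u}\ge Y_t/2$ whenever the starting level is at least $\ell_0$ and $u\le u_0$.*

Put the origin at the starting cell, and let $N_0\ge\tau T^{\ell_0}$ be its size. Also stop when $|m_T|$ exceeds a large constant, which does not happen on $\mathcal E$. After removing a constant factor, $Y_r=T^{O(u)}Z_r(\theta_r)$ with $\theta_r=L(c-r)/w$, and $Y$ starts at $(1+o(1))N_0$.

Inequality (10) bounds each $\mathbb EZ_r(2\theta)$ that arises by $CN_0T^{O(u)}$. Summing (F2) over at most $\tau$ steps bounds the relative variance of the martingale by
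$$C\tau T^{O(u)}/N_0+CT^{-\epsilon_0}\le CT^{O(u)-\ell_0}+CT^{-\epsilon_0}.$$
Chebyshev's inequality proves the claim for small $u_0$.

**(E3)** *During a time $u\in[\eta,1]$, no lineage moves more than $C\sqrt u$.*

This follows from (11).

**(E4)** *The conclusion of Lemma 5 holds for the family whenever $\eta L\le k\le3RL$.*

A union bound covers all cells and all labels in a bounded part of $L^{-2}\mathbb Z$. A diagonal choice over countably many parameter values gives events $\Omega_T$ of probability tending to one, on which each estimate holds for all large $T$.

Choose outcomes in these events. By Lemma 1 and the Arzelà–Ascoli theorem, we may assume that $M_T\to M$ locally uniformly. Let $h(t,x)$ be the largest subsequential limit of levels of nonempty cells converging to $(t,x)$, and let it be $-\infty$ if there is none. This function is upper semicontinuous, and its finite values lie in $[-1/3,\kappa]$.

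**(P1)** follows from Lemma 1 and the pigeonhole principle.

**(P2)** Take cells realizing $h(t,y)$. A fraction $1/\tilde O(1)$ of their particles descends from a single cell at the grid time nearest to $t-u$. Apply (E1) and (E3), and pass to a subsequence.

**(P3)** It suffices to advance by a fixed small time $u$ and iterate. Take cells realizing $h(t,\gamma(t))$ and labels tending to the ray's label $c$. By (E2) and the pigeonhole principle, the family's part in some cell at time $t+u+o(1)$ has a value of $V_c$ at least the starting value minus $o(1)$.

Let $c'$ label the ray joining the two cells. By (E1) and (3), the same quantity is at most the starting value minus $u(c-c')^2/2$, plus $o(1)$. So $c'\to c$. The end cells therefore converge to $(t+u,\gamma(t+u))$ and have the required level.

**(P4)** Take a particle near $(t,x)$ and the cell of its ancestor near time $t-u$. That cell's family survives, and it stays within $C\sqrt u$ of $x$ by (E3). By (F1), its accumulated growth satisfies
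$$G/L\ge ux-M(t)+M(t-u)-Cu^{3/2}-o(1).$$
Use (E4), taking the parameter of Lemma 5 at most $\sqrt u$. Here $k=(2Ru+o(1))L$ and $N_*=\tau T^{o(1)}$. The family's most populated final cell gives the point $x'$. ∎

### B.6 Proof of Lemma 3

Let $X(t)$ be the largest occupied position, and put $U_c(t)=\max_xV_c(t,x,h(t,x))$. By (P2) and (3), $U_c$ is nonincreasing.

**The case $\kappa\le0$.** Fix $\lambda>0$ and let $\Psi(t)=\max_x(h(t,x)+\lambda x)$, attained at $y$. For small $u$, apply the monotonicity of $U_c$ with $c=t-u+\lambda$, and then (P4):
$$\Psi(t)-\Psi(t-u)\le uy-M(t)+M(t-u)+u\lambda^2/2\le u\lambda^2/2+Cu^{3/2}.$$
Summing and letting $u\to0$ gives $\lambda(X(W)-X(0))\le1/3+W\lambda^2/2$. Take $\lambda=W^{-1/2}$ and use (P1).

From now on $\kappa>0$. A *mode* at time $t$ is a point $x$ with $h(t,x)=\kappa$.

**Step 1: positive levels reach the front.** Let $x$ be a mode at time $t$. Apply (P3) to the ray with label $t$ from $(t,x,\kappa)$, and use $h\le\kappa$. Separately, apply (P2) and (3) to $V_t$. For small $u$, these give
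$$M(t+u)-M(t)\ge ux-Cu^3,\qquad M(t)-M(t-u)\le ux+Cu^{3/2}.$$
So $x=M'(t)$ wherever $M$ is differentiable.

If $X(t)>x$, the right side of (P4) at $X(t)$ is positive for small $u$. Thus in all cases
$$X(t)=\sup\{y:h(t,y)>0\},\qquad h(t,X(t))\ge0.\tag{5}$$
We will use the following consequence.

$(*)$ *If a ray starts at $(t,X(t))$ with level $0$, and $\ell(r)\ge\eta(r-t)$ on $[t,t']$ for some $\eta>0$, then $\ell(t')\le\kappa$.*

To see this, use (5) to shift the ray down by an arbitrarily small $\epsilon\in[0,\eta)$, so that it starts at a point of positive level. Its level then exceeds $\ell(r)-\epsilon(r-t)\ge0$, and (P3) applies.

**Step 2: maximizers can be followed backward.** Suppose $x$ attains $U_c(t)$ and $h(t,x)>0$. Extend backward the ray $(\gamma,\ell)$ with label $c$ through $(t,x,h(t,x))$. We claim that $h(r,\gamma(r))\ge\ell(r)$ until $\ell$ first reaches zero.

Let $t_0$ be the infimum of the times $r$ such that $h\ge\ell>0$ along the ray on $[r,t]$. Suppose $t_0$ is finite and $\ell(t_0)>0$. By semicontinuity, $h(t_0,\gamma(t_0))\ge\ell(t_0)$. Property (P2) supplies a ray on $[t_0-u,t_0]$, with some label $c'$, arriving at this point. Its level has derivative at most $C$, so it is positive throughout if $u$ is small.

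Follow this ray, and then continue with label $c$ until time $t$. The final value of $V_c$ is at least $U_c(t)$. If $c'\ne c$, keep the starting point and move $c'$ slightly toward $c$. Levels remain positive, and by (3) the final value strictly increases. By (P3), this contradicts the definition of $U_c(t)$.

So $c'=c$. Then (P3) extends the inequality $h\ge\ell$ to times before $t_0$, a contradiction.

**Step 3: the front has bounded speed.** Define $b\ge0$ by
$$b^2/2=\operatorname{ess\,sup}(X-M'),$$
which is finite by (P1). On an occupied ray, $\dot\ell\le(b^2-(c-r)^2)/2$ almost everywhere.

Suppose the ray of Step 2 is still positive at a time $r\le c-b$. Going further backward, its level then increases without bound, contradicting $h\le\kappa$. Thus no maximizer of $U_c(r)$ has positive level when $c-r\ge b$. Applied to a mode with $c=r$, this shows that $b>0$. Together with (5), it gives
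$$U_c(r)=V_c(r,X(r),0)\qquad\text{for }c-r\ge b.$$
Monotonicity of $U_c$ with $c=t+u+b$ now yields
$$b\,(X(t+u)-X(t))\le uX(t)-M(t+u)+M(t)+ub^2/2+O(u^2).$$

This inequality makes $X$ lower semicontinuous from the left. Equation (5) and (P3) do so from the right. Since $X$ is also upper semicontinuous, it is continuous. Summing over a fine partition gives, for $t\le t'$,
$$X(t')-X(t)\le b(t'-t)-\frac1b\int_t^{t'}\Big(\frac{b^2}2-X+M'\Big)\le b(t'-t).\tag{6}$$

**Step 4: every mode comes from the front.** Let $x$ be a mode at time $c$. By Steps 2 and 3, its backward ray with label $c$ reaches level zero at a time $t=c-u$ with $0<u\le b$. The point reached is occupied.

This point must be $X(t)$. Otherwise we could shift the ray upward to start at $X(t)$. Its final level would then exceed $\kappa$, contradicting $(*)$. Since $V_c$ is constant along the ray,
$$x=X(t)+u^2/2,\qquad\kappa=uX(t)-M(c)+M(t)+u^3/6.\tag{7}$$

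**Step 5: a formula for the mode.** We show that the mode at time $c$ is unique and equals
$$m(c)=\min_{u\ge0}\{X(c-u)+u^2/2\}.\tag{8}$$
Let $x$ be a mode and put $\gamma(r)=x-(c-r)^2/2$. By (7), it suffices to show that $X\ge\gamma$ on $(-\infty,c]$.

Suppose $X(r_1)<\gamma(r_1)$. Let $r_0$ minimize $X(r)-\gamma(r)-\epsilon r$ on $[r_1,c]$. For small $\epsilon>0$, we have $X(r_0)<\gamma(r_0)$, and so $r_0<c$. The ray given by (P2) from time $r_0$ to $(c,x)$ therefore has a label other than $c$. By (3), $U_c(r_0)>U_c(c)=\kappa+M(c)$.

Start a ray $(\gamma_0,\ell)$ with label $c$ at a maximizer of $U_c(r_0)$, with level equal to $h$ there. It ends with $\ell(c)>\kappa$. By the choice of $r_0$, we have $\gamma_0(r)\le X(r)-\epsilon(r-r_0)$. Moreover, $U_c(r_0)\ge U_c(r)\ge V_c(r,X(r),0)$ by (5). Hence
$$\ell(r)\ge(c-r)(X(r)-\gamma_0(r))\ge\epsilon(c-r)(r-r_0).$$
As $\ell(c)>0$, it follows that $\ell(r)\ge\eta(r-r_0)$ on $[r_0,c]$ for some $\eta>0$.

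If $\ell(r_0)>0$, then (P3) gives $\ell(c)\le\kappa$. Otherwise, (5) forces the maximizer to be $X(r_0)$ with level zero, and $(*)$ gives the same conclusion. This contradiction proves (8).

By Step 1, $m=M'$ almost everywhere. By (6) and (8),
$$m(c)-m(r)\le b(c-r)\qquad\text{for }r\le c.\tag{9}$$

**Step 6: a maximum principle.** Choose times $c$ along which $X(c)-m(c)\to b^2/2$. For $t$ and $u$ as in (7), put $\mathcal D=bu-X(c)+X(t)$, which is nonnegative by (6). Then
$$X(c)-m(c)=bu-u^2/2-\mathcal D,$$
so $u\to b$ and $\mathcal D\to0$. Equations (6) and (7) give
$$\kappa=\frac{u^3}6+\int_t^c(X-m)-\int_t^c(X(r)-X(t))\,dr\ge\frac{u^3}6+\frac{ub^2}2-b\mathcal D-\frac{bu^2}2\longrightarrow\frac{b^3}6.$$

On the other hand, for *every* $c$, equations (7) and (9) give
$$\kappa=\int_t^c(m(c)-m(r))\,dr-\frac{u^3}3\le\frac{bu^2}2-\frac{u^3}3\le\frac{b^3}6.$$
Equality must hold throughout. So $b=(6\kappa)^{1/3}$, $u=b$, and $m(r)=m(c)-b(c-r)$ for almost every $r\in[c-b,c]$. Since $c$ is arbitrary, $M''\equiv b$. ∎

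### B.7 Proof of Corollary 1

We pass to subsequences along which the exponents converge.

**(a)** By Theorem 2 and (2), any $K\ge3$ gains at most $(\sqrt{2\log3}+o(1))T^p$. For $K=2$ and $A=\lfloor T^p/2\rfloor$, we have $\iota\to\sqrt{2/\pi}$. The gain is then $(\sqrt{8/\pi}+o(1))T^p$, which is larger.

**(b)** If $K=T^{k+o(1)}$, then (2) gives $\iota/\sqrt L\to\sqrt{2k}$. By Theorem 1,
$$\frac{\mathcal G}{T^{1/3}\sqrt L}\to\frac65\Big(6\sqrt{2k}\,(a-\tfrac13)_+\Big)^{1/3}.$$
Subject to $a+k\le p$, the unique maximizer is $k=(p-1/3)/3$ and $a=1/3+2k$.

**(c)** The bound $\mathcal G\le\sqrt{2T\log B}$ handles $T\le Q^{1/3}$. Otherwise $B\le T^2$, and Theorems 1 and 2 give $\mathcal G\le\min(A,T^{1/3})\,T^{o(1)}\le Q^{1/4+o(1)}$. For the lower bound, use Theorem 2 with $K=2$ and $A=\lfloor T^{1/3-\epsilon}\rfloor$, for arbitrarily small $\epsilon$. ∎

### B.8 Auxiliary Lemmas

Fix $R\ge1$. A step $n$ is *tight* if the active set has diameter at most $Rw_n$. Let $\nu$ be the first step that is not tight. All processes below are stopped at $\nu$.

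Within a window of $O(\tau_n)$ steps before $T_0$, the value $s_n$ changes by a relative amount $\tilde O(\tau^{-2})$. We therefore hold $s,\tau,w$ fixed in each window. The resulting error is absorbed in (F1).

A *family* consists of the descendants of a set of particles chosen at some step, using the history up to that step. Write $N$ for its size and $Z(\theta)=\sum_{i\in\text{family}}e^{\theta x_i}$. Primes refer to the next step.

**Lemma 4.** There are $C,\epsilon_0>0$, independent of $R$, such that the following hold for large $T$, conditionally on the history at a tight step. For $|\theta|\le1$ and $\varepsilon=T^{-\epsilon_0}/\tau$,
$$\mathbb EZ'(\theta)=Z(\theta+s)\exp\big(\theta^2/2-s\bar x+O(\varepsilon)\big),\tag{F1}$$
$$\operatorname{Var}Z'(\theta)\le CZ(2\theta)+\varepsilon Z(\theta)^2,\tag{F2}$$
$$\mathbb E|N'-\mathbb EN'|\ge\sqrt N/C\qquad\text{if }1\le N\le\min(A/2,\tau).\tag{F3}$$
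For ranking, condition also on displacements with $\max_j|\xi_j|\le L$. The probabilities $\pi_j$ and $\pi_{jl}$ of selecting one given candidate and two distinct given candidates satisfy
$$K\pi_j=1+s(y_j-\bar y)+\tilde O(\tau^{-2}),\qquad K^2\pi_{jl}=\frac{B-K}{B-1}+\tilde O(\tau^{-1}).\tag{F4}$$

*Proof.* The event that some $|\xi_j|$ or $|\zeta_j|$ exceeds $L$ is negligible. By Cauchy–Schwarz, its contributions are absorbed in the error terms. Let $\phi_j=e^{\theta y_j}$ for children of the family, and $\phi_j=0$ otherwise.

We use one fact about a sum of independent Bernoulli variables with variance $V$. Its fourth central moment is at most $V+3V^2$. By Hölder's inequality, its mean absolute deviation is therefore at least $V/\sqrt{1+3V}$.

**Ranking: comparison with uniform selection.** Ranking orders the variables $\zeta_j+z_j$, where $z_j=(y_j-\bar x)/\sigma$ and
$$|z_j|\le\rho:=(2Rw+L)/\sigma=\tilde O(1/\tau).$$
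Let $\mathcal S$ be the top $A$ candidates by $\zeta$ alone, which is a uniformly random subset. Let $\vartheta_j$ be the $A$-th largest of $(\zeta_l)_{l\ne j}$, and put $\mathcal J=\{j:|\zeta_j-\vartheta_j|\le2\rho\}$. For any shifts in $[-\rho,\rho]$, the selected set agrees with $\mathcal S$ outside $\mathcal J$.

Let $\bar\Phi$ be the normal tail function. Its logarithm is $O(L)$-Lipschitz on $[-2L,2L]$, and $\mathbb E\bar\Phi(\vartheta_j)=1/K$. Hence $\mathbb P(j\in\mathcal J)=\tilde O(\rho/K)$.

Each member of $\mathcal J$ has its noise within $2\rho$ of the $A$-th largest noise $\zeta_{(A)}$. Partition $[-L,L]$ into intervals of length $\rho$. By Chernoff's bound, outside a negligible event, $B\bar\Phi(\zeta_{(A)})\le AL^2$ and each interval holds at most twice its expected count plus $L^2$. Then $|\mathcal J|=\tilde O(1+\rho A)$, and so
$$\mathbb E|\mathcal J|=\tilde O(\rho A),\qquad\mathbb E|\mathcal J|^2=\tilde O(\rho A+\rho^2A^2).$$
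By exchangeability,
$$|\pi_{jl}-\mathbb P(j,l\in\mathcal S)|\le\frac{2\,\mathbb E[|\mathcal J|(A+|\mathcal J|)]}{B(B-1)}=\tilde O(\rho/K^2).$$
This proves the second part of (F4).

**Ranking: the mean.** Let $\mathcal A$ be the event that $j$ is selected and $l$ is not, when $z_j$ and $z_l$ are replaced by zero. A Gaussian change of measure gives
$$\pi_j-\pi_l=e^{-(z_j^2+z_l^2)/2}\,\mathbb E\big[1_{\mathcal A}\big(e^{z_j\zeta_j+z_l\zeta_l}-e^{z_l\zeta_j+z_j\zeta_l}\big)\big].$$
The event $\mathcal A$ differs from $\{j\in\mathcal S,\,l\notin\mathcal S\}$ with probability $\tilde O(\rho/K)$. Expanding the exponentials yields
$$\pi_j-\pi_l=(z_j-z_l)\,\mathbb E\big[(\zeta_j-\zeta_l)1_{j\in\mathcal S,\,l\notin\mathcal S}\big]+\tilde O(\rho^2/K).$$

By symmetry, the condition $l\notin\mathcal S$ can be dropped. We have $\mathbb E[\zeta_j1_{j\in\mathcal S}]=\iota/K$, and $\sum_l\zeta_l$ is independent of the ranks. So the last expectation equals $\frac B{B-1}\frac\iota K$. Averaging over $l$ proves the first part of (F4).

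It follows that $K\pi_j=\exp(s(x_{\mathrm{parent}(j)}-\bar x)+\tilde O(\tau^{-3/2}))$. Multiplying by $\phi_j$ and averaging over $\xi$ proves (F1).

**Ranking: fluctuations.** The indicators of $\mathcal S$ are negatively correlated and independent of the $\phi_j$. Hence $\operatorname{Var}\sum_{j\in\mathcal S}\phi_j\le CZ(2\theta)$. Exchangeability of $\mathcal J$ and the inequality $(\sum\phi_j)^2\le B\sum\phi_j^2$ give
$$\mathbb E\Big(\sum_{j\in\mathcal J}\phi_j\Big)^2\le\tilde O(\rho)Z(2\theta)+\tilde O(\rho^2)Z(\theta)^2.$$
This proves (F2).

The number of the family's children in $\mathcal S$ is hypergeometric, with variance at least $N/4$ when $N\le A/2$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). This count differs from $N'$ by $\tilde O(\rho N)=o(\sqrt N)$ in mean absolute value. This proves (F3).

**Resampling.** Put $W_j=e^{s\sigma\zeta_j}$ and $p_j^0=W_j/\sum_lW_l$. Since $s\sigma\le\beta$, Jensen's inequality gives
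$$\mathbb E(p_j^0)^2\le\mathbb EW_j^2\ \mathbb E\Big(\sum_{l\ne j}W_l\Big)^{-2}\le C/B^2.$$
With $\rho=\tilde O(1/\tau)$ bounding $s|y_j-\bar y|$, the sampling probabilities are
$$p_j=p_j^0\Big(1+s\big(y_j-\textstyle\sum_lp_l^0y_l\big)+O(\rho^2)\Big).$$
By exchangeability, $B\,\mathbb Ep_j=1+s(y_j-\bar y)+O(\rho/B+\rho^2)$. Since $a>0$, this proves (F1).

Given $\xi$ and $\zeta$, the variance of $Z'$ is at most $A\sum p_j\phi_j^2$, and its mean is $(1+O(\rho))A\sum p_j^0\phi_j$. The $p_j^0$ are negatively correlated, so $A\sum p_j^0\phi_j$ has variance at most $CZ(2\theta)$. This proves (F2).

Finally, consider the averages of $W_j$ over the family's children and over the other children. Apply Markov's inequality to the averages of $W_j$ and of $1/W_j$. With probability at least $1/2$, both averages of $W_j$ lie in $[1/C,C]$. On that event, $N'$ is conditionally binomial with variance at least $N/C$. This proves (F3). ∎

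Put $\delta=2RL/\tau$ and $H=\lceil1/\delta\rceil$. At a tight step, (F1) implies
$$\mathbb EZ'(\theta)\le e^{\theta^2/2+\delta}Z(\theta).\tag{10}$$
Fix $u,d>0$. Apply the maximal inequality for nonnegative supermartingales to the family of one particle, with $\theta=\pm dw/(u\tau)$. Up to step $\nu$, this gives
$$\mathbb P(\text{a descendant moves more than }dw\text{ within }u\tau\text{ steps})\le2T^{2Ru-d^2/(2u)}.\tag{11}$$

Count steps from the start of a family. Define $g_n=\log(\mathbb E[N_{n+1}\mid\text{history}]/N_n)$ and $G_n=\sum_{i<n}g_i$, with $g_n=0$ from extinction or from $\nu$ onward. Then $|g_n|\le\delta$, and $N_ne^{-G_n}$ is a martingale. The last lemma says that a surviving family realizes its expected growth as if it had started from size at least $1/\delta$.

**Lemma 5.** For every $\eta\in(0,1)$ there are $C_1,\epsilon_1>0$, independent of $R$, such that, with $N_*=C_1/\delta$ and for large $T$,
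$$\mathbb P\Big(\nu\ge kH,\ \ N_{kH}>0,\ \ G_{kH}>\log_+(N_{kH}/N_*)+\eta k+2\Big)\le e^{-\epsilon_1k}$$
whenever the $kH$ steps lie in the window.

*Proof.* Say that the run has *ended* by step $n$ if $N_n\in\{0,A\}$ or $\nu<n$. We first analyze one block of $H$ steps.

**Small families.** Suppose $N_0\le N_*$, and put $\tilde N=\min(N,A-N)$. At a tight step with $1\le\tilde N\le4N_*$, apply Lemma 4 to the smaller of the family and its complement. Let $N'$ be its next size, with mean $\mu\le e^\delta\tilde N$.

The variable $J=\sqrt{N'}-\sqrt\mu$ has $\mathbb EJ\le0$, and its negative part is at least $(\mu-N')_+/(2\sqrt\mu)$. By (F3) and the inequality $e^{-x}\ge1-x+x_-^2/2$, there is a constant $C_2$ with $\mathbb Ee^{-\theta J}\ge1+\theta^2/C_2$ for all $\theta>0$. Also $\sqrt\mu-\sqrt{\tilde N}\le2\delta\sqrt{N_*}$.

Take $\theta=8C_2\delta\sqrt{N_*}=o(1)$. Then
$$\exp\big(-\theta\sqrt{\tilde N_n}-2\theta\delta\sqrt{N_*}\,n\big)$$
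is a submartingale until the run ends or $\tilde N$ exceeds $4N_*$. It is bounded by one and starts at no less than $q=e^{-8C_1C_2}$. It is at most $q^2$ if $\tilde N>4N_*$ or $n=H$. By optional stopping, the run ends within the block with probability at least $q-q^2$.

**Large families.** Suppose $N_0>N_*$. Within the block, $|G_n|\le2$. Summing (F2) and applying Chebyshev's inequality gives
$$\mathbb P\big(N_He^{-G_H}<e^{-\eta/4}N_0\big)\le C\eta^{-2}\big(H/N_0+T^{-\epsilon_0}\big).$$

**Combining the cases.** For $\alpha\in(0,1)$, define
$$\Lambda_j=\Big(\frac{N_*\,e^{G_{jH}}}{\max(N_{jH},N_*)}\Big)^\alpha\,1\{\text{the run has not ended by step }jH\}.$$
Over one block, the expected ratio of $\Lambda$ is at most $e^{2\alpha}(1-q+q^2)$ for a small family. For a large family of size $N$, it is at most
$$e^{\alpha\eta/4}+C\eta^{-2}\Big(\frac HN+T^{-\epsilon_0}\Big)\Big(\Big(\frac{e^2N}{N_*}\Big)^\alpha-1\Big)\le e^{\alpha\eta/4}+\frac{C\alpha}{\eta^2C_1}+C\eta^{-2}T^{\alpha p-\epsilon_0}.$$
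Choose $C_1$ large, and then $\alpha$ small. Both bounds are then at most $e^{\alpha\eta/2}$ for large $T$. Since $\Lambda_0\le1$, the maximal inequality gives
$$\mathbb P\big(\max_{j\le k}\Lambda_j>e^{\alpha\eta k}\big)\le e^{-\alpha\eta k/2}.$$

This proves the claim when $0<N_{kH}<A$. If $N_{kH}=A$, apply the bound at the last block boundary before the family fills the active set. From there $G$ increases by at most $2$, because $g_n=0$ once $N_n=A$. If $N_0=A$, then $G\equiv0$. ∎
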